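# THE DONSKER PROPERTY OF LIPSCHITZ FUNCTIONS ON THE LINE, VIA HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Giné–Zinn characterization of the laws $P$ for which the unit ball of $BL(\mathbf R)$ is $P$-Donsker, and of its analogue for $\mathrm{Lip}(\mathbf R)$. The only limit theorem assumed is the finite-dimensional central limit theorem.

*AMS subject classification.* Primary 60F17.

*Key words and phrases.* Donsker classes, Lipschitz functions, central limit theorem in Hilbert space.

## 1. Introduction and results.

Write
$$\mathrm{Lip}_1(\mathbf R)=\{f:\mathbf R\to\mathbf R:\ |f(x)-f(y)|\le|x-y|\text{ for all }x,y\},$$
$$BL_1(\mathbf R)=\{f\in \mathrm{Lip}_1(\mathbf R):\ \|f\|_\infty\le1\}.$$
Let $X,X_1,X_2,\dots$ be independent, with an arbitrary common Borel law $P$ on $\mathbf R$. For a class $F$ of $P$-integrable functions put
$$\nu_n(f)=n^{-1/2}\sum_{i=1}^n\bigl(f(X_i)-Ef(X)\bigr),\qquad \|\nu_n\|_F=\sup_{f\in F}|\nu_n(f)|.$$
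We call $F$ a *(functional) $P$-Donsker class* if $\nu_n$ converges weakly in $l^\infty(F)$ to a tight Gaussian limit. Outer expectations and probabilities are used where needed, as in [12]; the older formulation of [2] is covered by Remark 2. Since $\nu_n$ vanishes on constants, $\mathrm{Lip}_1(\mathbf R)$ is identified with its subclass $\{f(0)=0\}$. Assertions about $\nu_n$ on this class include the requirement $E|X|<\infty$, without which $\nu_n$ is not defined.

The following results are due to Giné and Zinn [5]. Our main concern is the first.

**THEOREM 1.** *For $F=BL_1(\mathbf R)$ and any $P$, the following are equivalent:*

(a) *$F$ is a functional $P$-Donsker class;*

(b) *the sequence $\{\|\nu_n\|_F\}$ is stochastically bounded;*

(c) *$P$ satisfies*
$$\sum_{j=1}^\infty[\mathrm{pr}\{j-1<|X|\le j\}]^{1/2}<\infty. \tag{1}$$

**THEOREM 2.** *For $F=\mathrm{Lip}_1(\mathbf R)$ and any $P$, each of* (a) *and* (b) *is equivalent to*
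$$\sum_{j=1}^\infty[\mathrm{pr}\{|X|>j\}]^{1/2}<\infty. \tag{2}$$

The idea for Theorem 1 is this. Let $p_j=P[j,j+1)$, and consider the weighted Sobolev norm given by
$$\sum_{j\in\mathbf Z} w_j\Bigl(f(j)^2+\int_j^{j+1}f'(t)^2\,dt\Bigr).$$
The class $BL_1(\mathbf R)$ is bounded for this norm if $\sum w_j<\infty$. Evaluation at $X$ is a square integrable random functional if $\sum p_j/w_j<\infty$. For $w_j=p_j^{1/2}$ the two conditions coincide, and they amount to (1). The empirical process is then a continuous linear image of a normalized sum of i.i.d. square integrable vectors in Hilbert space, so it converges.

Strassen and Dudley [9] treated compactly supported $P$, using metric entropy. Both proofs of sufficiency written out in [5] start from that result and use symmetrization. One controls the tails by the random entropy and Gaussian methods of [4], the other by integration by parts. Later work extends sufficiency to other smoothness classes (Arcones [1], van der Vaart [10], [11]); see [12] for the bracketing and partitioning arguments, which again start from entropy estimates on bounded sets. Kloeckner [6] avoids entropy by a dyadic expansion, but for expectation bounds on bounded sets. The proof below needs no entropy, chaining or symmetrization, and it does not treat the tails separately.

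Several ingredients are borrowed. The nearest precedent is "method 1" of [5], a reduction to the central limit theorem in the cotype 2 space $L_1$, which is suggested there for Theorem 1 and carried out for Theorem 2. Our weights are an instance of the familiar change of density from $L_1$ to $L_2$, and they make that theorem unnecessary. The formula $f(x)=f(j)+\int_j^xf'$ appears in the direct proof in [5]. The use of Hilbert balls as index sets is classical (Giné [3], Marcus [7], and the elliptical classes of [12]), so Lemma 1 is not new. Testing against signed sums of bumps comes from [9] and [5]; we finish that argument with a second moment estimate of Paley–Zygmund type. What we have not found elsewhere is the observation that the weights $p_j^{1/2}$ reduce the sharp result directly to Lemma 1.

## 2. Proofs.

In both theorems (a) implies (b), by continuity of the norm of $l^\infty(F)$. For sufficiency of (1) and (2) we use the central limit theorem in Hilbert space, whose short proof is included.

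**LEMMA 1.** *Let $H$ be a separable Hilbert space and $Y:\mathbf R\to H$ a Borel map with $E\|Y(X)\|^2<\infty$. Suppose that there are vectors $a_f\in H$, $f\in F$, with $\|a_f\|\le R<\infty$, such that for all $x$ outside a single $P$-null set*
$$f(x)=\langle a_f,Y(x)\rangle\quad\text{for all }f\in F.$$
*Then $F$ is a functional $P$-Donsker class.*

**PROOF.** Let $Z_n=n^{-1/2}\sum_{i\le n}(Y(X_i)-EY(X))$. The map $Tz=(\langle a_f,z\rangle)_{f\in F}$ is linear and bounded from $H$ to $l^\infty(F)$, and $\nu_n=TZ_n$ a.s. So it is enough that $Z_n$ converge in law to a Gaussian vector of $H$.

Take an orthonormal basis $(e_k)$ and a centered Gaussian sequence $(g_k)$ with the same covariance as $(\langle Y(X),e_k\rangle)$. Since $E\sum g_k^2<\infty$, the sum $Z=\sum g_ke_k$ belongs to $H$ a.s. If $\pi_m$ is the projection onto the span of $e_1,\dots,e_m$, then for every $n$
$$E\|Z_n-\pi_mZ_n\|^2=E\|Z-\pi_mZ\|^2=\sum_{k>m}Eg_k^2=:\varepsilon_m^2 .$$
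The finite-dimensional central limit theorem gives $\pi_mZ_n\to\pi_mZ$ in law. Hence $\limsup_n|E\Psi(Z_n)-E\Psi(Z)|\le2\varepsilon_m$ for every bounded 1-Lipschitz $\Psi:H\to\mathbf R$. Now let $m\to\infty$. □

Put $I_j=[j,j+1)$ and $p_j=P(I_j)$. Condition (1) is equivalent to
$$S:=\sum_{j\in\mathbf Z}p_j^{1/2}<\infty .$$
Indeed, the square root is subadditive, and each set in either of the partitions $\{I_j\}_{j\in\mathbf Z}$ and $\{j-1<|x|\le j\}_{j\ge0}$ meets at most three sets of the other.

**PROOF OF THEOREM 1, SUFFICIENCY OF (1).** Discard the intervals with $p_j=0$; their union is $P$-null, and we set $Y=0$ there. Let $H$ be the Hilbert space of pairs $(b,u)$, a sequence and a function, with
$$\|(b,u)\|^2=\sum_jp_j^{1/2}\Bigl(b_j^2+\int_{I_j}u(t)^2\,dt\Bigr)<\infty .$$
A function $f\in BL_1(\mathbf R)$ is absolutely continuous, with $|f'|\le1$ a.e. Writing $\delta_j$ for the $j$th unit sequence, define
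$$a_f=\bigl((f(j))_j,\ f'\bigr),\qquad Y(x)=p_j^{-1/2}\bigl(\delta_j,\ 1_{[j,x]}\bigr)\quad\text{for }x\in I_j .$$
The map $Y$ is continuous on each $I_j$, and
$$\langle a_f,Y(x)\rangle=f(j)+\int_j^xf'(t)\,dt=f(x)\quad\text{for }x\in I_j,$$
$$\|a_f\|^2\le2S,\qquad E\|Y(X)\|^2\le\sum_jp_j\cdot2p_j^{-1/2}=2S .$$
Lemma 1 gives (a). □

The converses rest on a second lemma.

**LEMMA 2.** *Let $(h_j)$ be bounded Borel functions such that every finite sum $\sum\pm h_j$ over distinct indices lies in $F$, and let $\sigma_j^2=\operatorname{Var}h_j(X)$. If $\{\|\nu_n\|_F\}$ is stochastically bounded, then $\sum\sigma_j<\infty$.*

**PROOF.** Choose $M$ with $\mathrm{pr}\{\|\nu_n\|_F>M\}\le1/4$ for all large $n$. For a finite set $K$ of indices let
$$s=\sum_{j\in K}\sigma_j,\qquad W_n=\sum_{j\in K}|\nu_n(h_j)|.$$
A choice of signs shows that $W_n\le\|\nu_n\|_F$, and Minkowski's inequality gives $(EW_n^2)^{1/2}\le s$. By Cauchy–Schwarz, for large $n$,
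$$EW_n\le M+(EW_n^2)^{1/2}[\mathrm{pr}\{W_n>M\}]^{1/2}\le M+s/2 .$$
Each $\nu_n(h_j)$ tends in law to $N(0,\sigma_j^2)$ with bounded second moments, so $EW_n\to(2/\pi)^{1/2}s$. Since $(2/\pi)^{1/2}>3/4$, we get $s\le4M$, whatever $K$ is. □

**PROOF OF THEOREM 1, NECESSITY OF (1).** Assume (b), and take the tents
$$h_j(x)=\tfrac12(1-|x-j|)^+,\qquad j\in\mathbf Z.$$
A finite sum $\sum\pm h_j$ interpolates linearly values in $\{0,\pm\frac12\}$ at the integers, so it lies in $BL_1(\mathbf R)$. Also $1_{I_j}\le2(h_j+h_{j+1})$ and $\sum_jh_j=\frac12$. Therefore, by Lemma 2,
$$S\le4\sum_j\|h_j\|_{L_2(P)}\le4\sum_j\bigl(\sigma_j+Eh_j(X)\bigr)=4\sum_j\sigma_j+2<\infty .\qquad\square$$

Theorem 1 is now proved. The next two remarks are complements.

**REMARK 1.** In Lemma 1 we have $\|\nu_n\|_F\le R\|Z_n\|$ a.s. The proof above thus gives
$$E\sup_{f\in BL_1(\mathbf R)}|\nu_n(f)|^2\le4S^2\quad\text{for all }n.$$
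In the other direction, the proof of Lemma 2 also works with $\nu_n$ replaced by a centered Gaussian process $G$ on $F$ with the same covariance and bounded paths, because $G(\sum\pm h_j)=\sum\pm G(h_j)$ a.s. Hence (1) is also equivalent to $BL_1(\mathbf R)$ being $P$-pregaussian, as was shown in [5].

**REMARK 2.** Let $\rho(f,g)^2=\operatorname{Var}(f-g)(X)$. In [2], Theorem 4.1.1, functional Donsker classes are characterized by total boundedness of $(F,\rho)$ together with asymptotic $\rho$-equicontinuity of $\nu_n$. Both properties can be read off from the hypotheses of Lemma 1, by a standard computation for ellipsoids (compare [8]), so no equivalence between definitions need be invoked.

Let $(e_k)$ diagonalize the covariance operator of $Y(X)$, with eigenvalues $\lambda_k$; then $\sum\lambda_k<\infty$. With $c_k=\langle a_f-a_g,e_k\rangle$ we have $\rho(f,g)^2=\sum\lambda_kc_k^2$ and $\sum c_k^2\le4R^2$. Total boundedness follows, since $\lambda_k\to0$. If $\rho(f,g)\le\delta$, then $\sum(\lambda_k+\delta^2)c_k^2\le(1+4R^2)\delta^2$. Applying Cauchy–Schwarz to $\nu_n(f-g)=\sum c_k\langle Z_n,e_k\rangle$ gives
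$$\sup_nE\sup_{\rho(f,g)\le\delta}|\nu_n(f-g)|^2\le(1+4R^2)\sum_k\frac{\delta^2\lambda_k}{\lambda_k+\delta^2},$$
which tends to zero as $\delta\downarrow0$ by dominated convergence. Conversely, the two properties imply (b), so necessity holds in that formulation too.

**PROOF OF THEOREM 2.** Assume (2). Then $w(t)=[\mathrm{pr}\{|X|>|t|\}]^{1/2}$ is integrable on $\mathbf R$. Let $J(x)$ be the open interval with endpoints $0$ and $x$, and take
$$H=L_2(w(t)\,dt),\qquad a_f=f',\qquad Y(x)=\operatorname{sgn}(x)\,1_{J(x)}/w .$$
For $|x|\le\operatorname{ess\,sup}|X|$, hence for $P$-almost all $x$, we have $w>0$ on $J(x)$. Moreover $\|a_f\|^2\le\int w$, and
$$E\|Y(X)\|^2=\int_{\{w>0\}}\frac{\mathrm{pr}\{t\in J(X)\}}{w(t)}\,dt\le\int w(t)\,dt<\infty .$$
Set $Y=0$ on the $P$-null set where $w$ vanishes somewhere on $J(x)$ or $\|Y(x)\|=\infty$. Off this set $\langle u,Y(x)\rangle=\int_0^xu$ for all $u\in H$. So $Y$ is Borel, $H$ being separable, and $\langle a_f,Y(x)\rangle=f(x)$ whenever $f\in\mathrm{Lip}_1(\mathbf R)$ and $f(0)=0$. Lemma 1 gives (a).

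Now assume (b), and let $h_j(x)=\min\{1,(|x|-j)^+\}$, $j\ge0$. These functions vanish at $0$ and their derivatives have essentially disjoint supports, so their finite signed sums lie in $F$. By Lemma 2, $\sum\sigma_j<\infty$. But
$$\sigma_j^2=\tfrac12E\bigl(h_j(X_1)-h_j(X_2)\bigr)^2\ge\mathrm{pr}\{|X|\le j\}\,\mathrm{pr}\{|X|>j+1\},$$
and the first factor tends to 1. This proves (2). □
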